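# Analysis of the Modified Perceptron on Data with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified Perceptron of Dasgupta, Kalai, and Monteleoni responds to a mistake by reflecting its hypothesis. On uniformly distributed data it makes exponentially fewer mistakes than the standard Perceptron. We ask whether it retains the standard algorithm's guarantee for data with margin $\gamma$, and show that it does not, even for independent examples. For $\gamma\le c/d^2$, there is a distribution on $O(d)$ points in $\mathbb R^d$ on which its error stays above a constant for $(1/\gamma)^{\Omega(d)}$ examples. We then prove that it nevertheless converges uniformly over all distributions with a margin: for fixed $d$ and $\gamma$, it makes only polylogarithmically many mistakes. Its sample complexity is polynomial in $1/\gamma$ for each fixed $d$, and polynomial in $d$ for each fixed $\gamma$, but is not polynomial in both. The slowdown disappears if the algorithm reuses a small sample instead of drawing fresh examples.

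**Keywords:** perceptron, reflection method, mistake bounds, margin, online learning

## 1. Introduction

A learning rule designed for one distribution will usually be run on others, so it matters what guarantee it keeps there. For the Perceptron the answer is classical. On unit vectors separated with margin $\gamma$, it makes at most $1/\gamma^2$ mistakes (Novikoff, 1962).

Dasgupta, Kalai, and Monteleoni (2009) showed that this algorithm is slow on the uniform distribution over the sphere, and replaced its update by the reflection rule of Motzkin and Schoenberg (1954). Their modified Perceptron reaches error $\varepsilon$ on that distribution after $O(d\log\frac1\varepsilon)$ mistakes, and is the basis of their active learner. With each labeled example $(x,y)$ written as the single unit vector $a=yx$, it runs as follows.

```
Let v_1 = a_0, the first example.
For t = 1, 2, ...:
  If a_t · v_t < 0:  v_{t+1} = v_t − 2(a_t · v_t) a_t
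  else:              v_{t+1} = v_t
```

In this paper we ask whether the modification preserves the Perceptron convergence theorem. One might expect so, since every update brings the hypothesis strictly closer to the target. An adversary who orders the examples can force arbitrarily many tiny updates (Appendix A), so we take the examples to be independent draws from an arbitrary distribution with margin $\gamma$.

The *sample complexity* is the least $T_0$ such that, for every such distribution and every $T\ge T_0$, a hypothesis chosen at random from $v_1,\dots,v_T$ has expected error at most $\varepsilon$. For the standard Perceptron it is $O(1/(\gamma^2\varepsilon))$.

**LOWER BOUND.** With a margin, the exponential advantage can be reversed.

**Theorem 1** *There is a constant $c>0$ such that the following holds for all integers $k\ge1$ and $n\ge3$. There is a distribution on $5k+1$ points in $\mathbb R^{2k+1}$, with margin at least $c/(k^{3/2}n\ln n)$, on which with probability at least $1/2$ each of the first $n^k$ hypotheses of the modified Perceptron has error at least $1/16$.*

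For $n=3$, the standard Perceptron makes $O(d^3)$ mistakes on this distribution, while the modified one makes $2^{\Omega(d)}$ in expectation. If $d\ge3$ and $\gamma$ is at most a small constant times $d^{-2}$, taking $n=\lfloor\gamma^{-1/5}\rfloor$ gives sample complexity $(1/\gamma)^{\Omega(d)}$ for every $\varepsilon<1/32$. A superpolynomial bound persists when $v_1$ is a random unit vector (Theorem 7).

**UPPER BOUND.** It is not evident that the sample complexity is finite at all. The support may be infinite, and no progress is guaranteed on any one mistake. Let $N$ be the least number of measurable cells of diameter at most $\gamma^2/8$ into which the support can be partitioned. The usual volume argument gives $N\le(33/\gamma^2)^d$ for every distribution.

**Theorem 2** *There is a constant $C$ such that the following holds. Consider any distribution on the unit sphere in $\mathbb R^d$ with margin $\gamma$, and let $\kappa=\min\{d,\lfloor2/\gamma^2\rfloor\}$. With probability at least $1-\delta$, the number of mistakes of the modified Perceptron on $T$ examples is at most*
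$$\left(\frac{\ln(8T/\delta)}{\gamma}\right)^{C\kappa}\min\left\{N^\kappa,\ d^\kappa\,T^{1-2^{-\kappa}}\right\}.$$

The two terms bound the sample complexity by
$$(2/\gamma)^{O(d^2)}\,\frac{\log^{O(d)}(4/\varepsilon)}{\varepsilon}\qquad\text{and}\qquad(2d/\varepsilon)^{2^{O(1/\gamma^2)}},$$
respectively. The distributions of Theorem 1 have $N=d^{O(1)}$. Over all distributions with this property, for small constant $\varepsilon$ and $\gamma$ in the range above, the two theorems match at $(1/\gamma)^{\Theta(d)}$.

**REUSING A SAMPLE.** In Theorem 1, rare examples repeatedly undo the progress made on common ones. Ceasing to draw new examples removes the problem.

**Theorem 3** *If the modified Perceptron cycles through $m$ points with margin $\gamma$, then it makes no mistake after the first $m\lceil(2/\gamma^2)\ln(2/\gamma^2)\rceil$ passes.*

Sections 4, 5 and 6 prove the three theorems in order.

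## 2. Related Work

Updates of the form $v-\alpha(a\cdot v)a$ originate in the relaxation method for linear inequalities (Agmon, 1954; Motzkin and Schoenberg, 1954). The latter paper proved that for $\alpha=2$ the method terminates on a finite system with a full-dimensional solution set. Goffin (1982) and Telgen (1982) gave ill-conditioned systems on which relaxation takes time exponential in the bit length. The systems of Theorem 1 are well conditioned, and the standard Perceptron solves them in polynomially many updates.

For randomly sampled constraints, Leventhal and Lewis (2010) and De Loera, Haddock, and Needell (2017) bound the distance to the feasible set. The rate in the latter paper contains a factor $\alpha(2-\alpha)$, which vanishes for reflections. Moreover, a small distance does not imply that few constraints are violated.

In learning, Hampson and Kibler (1999) found experimentally that reflection needs far fewer updates than the Perceptron for most, though not all, presentation orders. The guarantees we know either assume a distribution such as the uniform one (Dasgupta et al., 2009; Yan and Zhang, 2017), or arrange that updates occur on mistakes far from the current boundary (Blum et al., 1996; Diakonikolas et al., 2023). We know of no earlier distribution-free error bound for the unfiltered rule.

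The closest mathematical work concerns billiards, where velocities change by the same reflections. Burago, Ferleger, and Kononenko (1998) bound the number of collisions, and Athreya, Burdzy, and Duarte (2018) treat reflections applied in an arbitrary order. Their bounds are exponential in the number of walls, whereas Theorem 2 allows infinitely many.

Burago and Ivanov (2021) constructed a trajectory with exponentially many collisions in a cone with nearly orthogonal walls. This is the nearest precedent for Theorem 1. Their reflections occur in one particular order. Ours must continue under random sampling and occupy a constant fraction of the time. The narrow wedge from which we build them is a standard example (Athreya et al., 2018, Remark 2.2).

## 3. Preliminaries

The examples $a_0,a_1,\dots$ are independent unit vectors with distribution $D$. Margin $\gamma$ means that some unit vector $u$ satisfies $u\cdot a\ge\gamma$ throughout the support. We put $\operatorname{err}(v)=D\{a:a\cdot v<0\}$, and call time $t$ a *mistake* if $a_t\cdot v_t<0$. Ties cause no update and are not counted. They have probability zero when $D$ has a density.

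For a fixed example, the map $v_t\mapsto v_{t+1}$ preserves norms, is $1$-Lipschitz, and commutes with positive scaling. Write it as $v_{t+1}=v_t+\lambda_ta_t$, where $\lambda_t=2\max\{0,-a_t\cdot v_t\}$. For $s\le t$ define
$$L(s,t)=\sum_{s\le r<t}\lambda_r,\qquad\mu(s,t)=\max\Big\{0,\ \max_{s\le r<t}(-a_r\cdot v_s)\Big\}.$$
Thus $L$ is the length of the path traveled, and $\mu$ is the worst violation by the hypothesis at its start.

**Lemma 4** *For any sequence of examples with margin $\gamma$, and any $s\le t$:*

*(a) $\sum_{s\le r<t}\lambda_r\,a_r\cdot v_t=-\sum_{s\le r<t}\lambda_r\,a_r\cdot v_s\ge\frac{\gamma^2}{2}L(s,t)^2$.*

*(b) If $r<t$ is a mistake, then $a_r\cdot v_t\le L(r,t)$.*

*(c) $\frac{\gamma^2}{2}L(s,t)\le\mu(s,t)\le L(s,t)$.*

**Proof** The first two expressions in (a) are $(v_t-v_s)\cdot v_t$ and $-(v_t-v_s)\cdot v_s$. Both equal $\|v_t-v_s\|^2/2$, since the hypotheses are unit vectors. Also $\|v_t-v_s\|\ge u\cdot(v_t-v_s)\ge\gamma L(s,t)$. Part (b) follows from $a_r\cdot v_r<0$ and $\|v_t-v_r\|\le L(r,t)$. In (c), the first inequality follows from (a), and the second from $a_r\cdot v_{r+1}\ge0$. ■

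## 4. A Lower Bound for the Modified Update

Consider two nearly opposite examples $\pm f+\beta g$. A hypothesis with $v\cdot g<0$ bounces between them, and each bounce raises $v\cdot g$ only slightly. We call this a *pendulum*. It eventually stops unless something lowers $v\cdot g$. That will be done by a second pendulum, whose bounces are larger and $n$ times rarer. The second is driven by a third, and so on for $k$ levels. Three further points at each level regulate the size of the bounces.

Let $e,f_1,g_1,\dots,f_k,g_k$ be an orthonormal basis, put $g_0=0$, and set
$$m=\lceil50k\ln n\rceil,\qquad\rho=120n,\qquad\beta=\frac1{200\rho m},\qquad s_j=\frac{\rho^{j-k}}{100}.$$
Level $j$ consists of the following five points, each normalized and given probability $n^{1-j}/16$:
$$\begin{aligned}
P_j^\pm&=\pm f_j+\beta g_j-\tfrac\beta2g_{j-1}&&\text{(pendulum)},\\
Q_j^\pm&=\pm f_j+\beta g_j+s_je&&\text{(stops)},\\
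F_j&=g_j+s_je&&\text{(floor)}.
\end{aligned}$$
These probabilities total at most $15/32$. The remainder goes to the unit vector
$$a^\circ=z^\circ e+\sum_js_j(f_j-g_j),$$
where $z^\circ\ge0.999$. The vector $u=(e+\sum_jg_j)/\sqrt{k+1}$ has margin at least $\beta/(3\sqrt{k+1})$, which is of the order claimed in Theorem 1.

For a unit vector $v$, define
$$A_j=|v\cdot f_j|/s_j,\qquad H_j=(v\cdot g_j)/s_j,\qquad z=v\cdot e,$$
with $H_0=0$. Call $v$ *regular* if $z\ge0.999$ and, for $1\le j\le k$,
$$\tfrac12\le A_j\le\tfrac54,\qquad-1.1\le H_j\le-\tfrac12 .$$
The *facing* pendulum point and stop at level $j$ are those whose sign is opposite to that of $v\cdot f_j$, with an arbitrary convention at zero.

**Lemma 5** *A regular hypothesis correctly classifies $a^\circ$ and all pendulum points and stops that are not facing. The other points act as follows, and change no $A_i$ or $H_i$ except as stated.*

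*(i) The facing pendulum point at level $j$ is misclassified. It raises $A_j$ by an amount in $[0,4\beta]$ and $H_j$ by an amount in $[0,3\beta]$. If $j>1$, it lowers $H_{j-1}$ by an amount in $[\beta\rho/2,\,2\beta\rho]$.*

*(ii) After the facing stop is drawn, $A_j\le1$. If it causes an update, then afterwards $A_j\ge0.7$, and $H_j$ has risen by an amount in $[0,\beta]$.*

*(iii) After the floor is drawn, $H_j\ge-1$. If it causes an update, then afterwards $H_j\le-0.8$.*

**Proof** We have $a^\circ\cdot v>0$ because both unit vectors have $e$-coordinate at least $0.999$. An update on an unnormalized point $P$ adds $2|P\cdot v|P/\|P\|^2$ to $v$.

The facing and non-facing pendulum points have inner products $s_j(-A_j-o)$ and $s_j(A_j-o)$ with $v$, where
$$o=-\beta H_j+\beta H_{j-1}/(2\rho)\in[\beta/4,2\beta].$$
Only the first is negative. Its update adds $s_jbP$, where $b=2(A_j+o)/\|P\|^2$. Since $1\le\|P\|^2\le1+2\beta^2$,
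$$1\le2A_j\le b\le2A_j+4\beta\le3.$$
The new value of $A_j$ is $b-A_j$, while $H_j$ rises by $\beta b$ and $H_{j-1}$ falls by $\beta\rho b/2$. This proves (i).

The stops have inner products $s_j(h\mp A_j)$, where $h=z+\beta H_j\in[0.99,1]$. The facing stop is misclassified when $A_j>h$. Its squared norm lies in $[1,2]$, so its update lowers $A_j$ by some $b\in[A_j-h,\,2(A_j-h)]$ and raises $H_j$ by $\beta b$. This proves (ii).

The floor is misclassified when $H_j<-z$. Its update moves $H_j$ into $[-z,\,-2z-H_j]$, which proves (iii). ■

**Lemma 6** *Suppose that $v_1=a^\circ$, that the level points have the probabilities above, and that no other point of the support is misclassified by a regular hypothesis. With probability at least $31/32$, all of $v_1,\dots,v_{n^k}$ are regular.*

**Proof** Let $\tau_j=16mn^{j-1}$. Consider the event that, for each $j$, every window of $\tau_j$ steps starting at a time in $[1,n^k]$ contains:

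- at most $10m$ points of level $j$;
- at least $m/2$ facing pendulum points of level $j$;
- a facing stop and a floor of level $j$.

Which point is facing is determined before each draw. The four counts are therefore binomial, with means $5m,m,m,m$. By Chernoff bounds, the event fails with probability at most $4kn^ke^{-m/8}\le1/32$.

Assume the event, and suppose that all hypotheses before time $t\le n^k$ are regular. Initially $A_j=1$ and $H_j=-1$. No update decreases $z$, and $A_j\ge1/2$ by Lemma 5. Three inequalities remain.

At most $\tau_j$ steps have passed since $A_j$ was last at most $1$. Hence $A_j\le1+40\beta m\le5/4$.

At most $\tau_j$ steps have passed since $H_j$ was last at least $-1$. Only level $j+1$ lowers $H_j$, and at most $10m$ of its points were drawn in that time. Hence $H_j\ge-1-20\beta\rho m=-1.1$.

Finally, go back to the last update on $F_j$, or to the start if there was none. At that moment $H_j\le-0.8$. Divide the time since then into windows of length $n\tau_j$ and a shorter remainder. In each part, level $j$ raises $H_j$ by at most $30\beta mn$. If $j<k$, then in each full window level $j+1$ lowers it by at least $(m/2)(\beta\rho/2)=30\beta mn$. If $j=k$, there is no full window. Thus $H_j\le-0.8+30\beta mn\le-1/2$. ■

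**Proof** [of Theorem 1] With probability at least $17/32-1/32$, the first example is $a^\circ$ and the first $n^k$ hypotheses are regular. Each misclassifies a pendulum point of level $1$, which has probability $1/16$. ■

Only finitely many sequences and strict inequalities are involved, and the update is continuous. The theorem therefore also holds for a density, obtained by spreading each atom over a small enough cap.

### 4.1 Random Initialization

The construction needs a particular starting vector, but additional examples can steer a random vector to it.

**Theorem 7** *For each $k\ge2$ there is a distribution, with dimension and inverse margin $k^{O(1)}$, that has the following property. If $v_1$ is a uniformly random unit vector, then with probability at least $0.9$ there is a time $t_0\le k^{O(1)}$ such that $\operatorname{err}(v_t)\ge1/16$ for $t_0\le t<t_0+3^k$.*

**Proof** Take $n=3$ above. Call that space $Y$, and let $w$ be the projection of the current hypothesis onto it. We will shrink $w$ almost to zero and then add a multiple of $a^\circ$.

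*The distribution.* Put $\nu=1/(2\sqrt{k+1})$ and $\xi=\nu/(2\sqrt{2k+1})$. Choose $3\le M=O(k^3)$ with $(1-\xi^2/9)^{(M-1)/2}\le s_1/4$. Let $\omega$ be a small constant times $M^{-3}$, and let $r_i=\omega^2(1-\xi^2/9)^{(i-1)/2}$. Adjoin orthonormal vectors $e'_0,\dots,e'_M$ and $e''_1,\dots,e''_K$, and put $\bar e=\sum_le''_l/\sqrt K$.

Keep the level points and their probabilities, and add the following, normalized:

- *walls* $u\pm\nu b$, for each basis vector $b$ of $Y$, sharing probability $1/4$ equally;
- *reservoir points* $e''_l$, sharing probability $1/4$ equally;
- *chain points* $C_i=e'_i-e'_{i-1}+\omega_i\bar e+b_i$ for $1\le i\le M$, each with probability $p$.

Here $\omega_1=-2M\omega$ and $\omega_i=\omega$ for $i>1$. Also $b_i=-\xi r_iu/(3M\omega)$ for $i<M$, and $b_M=\omega a^\circ$. The remaining probability goes to $a^\circ$. The direction $u+\bar e+\sum_iie'_i$ has margin inverse polynomial in $k$ and $K$.

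*Likely events.* Take $K$ to be a large enough polynomial in $k$. With probability $0.99$, the part of $v_1$ outside the reservoir coordinates has norm at most $\omega^2$, and
$$\zeta=\sum_l|v_1\cdot e''_l|/\sqrt K\in[1/2,1].$$
Indeed, that part has expected squared norm $O(M/K)$, and $\zeta$ concentrates at $\sqrt{2/\pi}$.

Choose a polynomial $\tau$ with two properties. With probability $0.99$, all reservoir points appear in the first $\tau$ steps. From any state, with probability $1-1/(100M)$, the next $\tau$ steps include at least $6/\xi$ draws of the wall whose inner product with the current $w$ is least.

Set $p=1/(100M^2\tau)$. Consider the periods of $\tau$ steps following the start and following each of the first $M-1$ chain updates. With probability $0.98$, each contains those wall draws and no chain point. Assume all these events.

*The chain fires once, in order.* After the first period, the reservoir coordinates equal their initial absolute values. Reservoir updates fix that vector and cannot increase the distance to it.

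Suppose the chain updates so far have added $\Delta_1C_1,\dots,\Delta_jC_j$, with $0<\Delta_i\le3M\omega$, and put $\Delta_i=0$ for all other indices. The reservoir part has then moved by $O(M^2\omega^2)$, and $\|w\|=O(M^2\omega^2)$. Consequently
$$C_i\cdot v=\omega_i\zeta+2\Delta_i-\Delta_{i-1}-\Delta_{i+1}+O(M^2\omega^2).\tag{1}$$
Since $\|C_i\|^2=2+O(M^2\omega^2)$, an update on $C_{j+1}$ has $\Delta_{j+1}=\Delta_j-\omega_{j+1}\zeta+O(M^2\omega^2)$. By induction, the updates made satisfy
$$\Delta_i=(2M+1-i)\omega\zeta+O(M^3\omega^2)\in[M\omega/3,\,3M\omega].$$
Substitution in (1) shows that $C_{j+1}$ is misclassified if $j<M$, while every other chain point has $C_i\cdot v\ge\omega\zeta-O(M^3\omega^2)>0$. So each chain point causes exactly one update, in order. By Markov's inequality, the last occurs within $\tau+100M/p$ steps, except with probability $0.01$.

*The chain shrinks $w$.* Between chain updates, $\|w\|$ is constant and $u\cdot w$ does not decrease. While $u\cdot w<\xi\|w\|$, the worst wall has inner product below $-\xi\|w\|$ with $w$, and an update on it raises $u\cdot w$ by at least $\xi\|w\|/3$. Hence $u\cdot w\ge\xi\|w\|$ just before each chain update.

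Suppose $\|w\|\le r_i$ before update $i<M$, as is true for $i=1$. The update subtracts $hu$ from $w$, with $\xi r_i/9\le h\le\xi r_i$. The new squared norm is at most $\|w\|^2-2h\xi\|w\|+h^2$. This expression is convex in $\|w\|$, and is at most $r_{i+1}^2$ at both $\|w\|=0$ and $\|w\|=r_i$.

The last update adds $\Delta_M\omega a^\circ$, and $\Delta_M\omega\ge\omega^2$. After rescaling, $w$ is therefore within $s_1/4$ of $a^\circ$. Compare it with a run started at $a^\circ$ on the same subsequent examples in $Y$. The two stay within $s_1/4$, by the Lipschitz property.

Regular vectors have $u\cdot v\ge\nu$, so they misclassify no wall, and Lemma 6 applies to the comparison run. Its facing point at level $1$ has inner product at most $-s_1/2$ with it and norm less than $2$, so the actual run misclassifies that point too. The failure probabilities total less than $0.1$. ■

## 5. A Distribution-Free Upper Bound

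Throughout this section,
$$\theta=\gamma^2/8,\qquad\Lambda=\lceil4\log_2(4T/\delta)\rceil .$$
The initial hypothesis may be any unit vector independent of $a_1,a_2,\dots$. The analysis has four steps.

1. (Lemma 8) A hypothesis that no example in one window violates badly is violated badly by few examples in any later window of the same length.
2. (Lemma 9) The path length remaining before a given time passes through few scales.
3. (Lemma 10) Any time interval can therefore be cut into few pieces, in each of which the mistakes have almost no positive correlation with some average of the interval's mistakes.
4. (Theorem 2) The margin and the dimension limit how often this cutting can be repeated.

Call $r\ge s$ an *$s$-record* if $\mu(s,r+1)>\mu(s,r)$. Given the past at time $s$, this has probability at most $1/(r-s+1)$. The expected number of $s$-records up to $T$ is thus at most $\Lambda$. Between records, $\mu(s,\cdot)$ has a constant value $\mu$, and Lemma 4(c) gives
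$$\mu\le L(s,\cdot)\le\mu/(4\theta).\tag{2}$$

**Lemma 8** *With probability at least $1-\delta/2$, the following holds for all $s,q,s'\in[1,T]$ with $s'\ge s+q$. At most $\Lambda$ times $r\in[s',s'+q)$ satisfy $-a_r\cdot v_s>\mu(s,s+q)$. On this event, each $s$ has at most $\Lambda^2$ records up to time $T$.*

**Proof** Given $v_s$, the $2q$ values $-a_r\cdot v_s$ in the two windows are independent and identically distributed. Break ties at random. The largest $\Lambda$ all lie in the second window with probability at most $2^{-\Lambda}$. Take a union bound over $s,q,s'$. For records, use $s'=s+q$ with $q=1,2,4,\dots$. ■

Given an endpoint $t^*\le T$, write $v^*=v_{t^*}$ and $R(r)=L(r,t^*)$. An interval $E\subseteq[1,t^*)$ is an *epoch* if $R(r)>\theta R(\min E)$ for all $r\in E$.

**Lemma 9** *With probability at least $1-\delta/2$, the following holds for every $t^*\le T$. Each interval $J\subseteq[1,t^*)$ on which $R>0$ can be partitioned into at most $Z(|J|)$ epochs, where*
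$$Z(q)=(\Lambda/\gamma)^{O(1)}\min\{N,\ d\sqrt q\}.$$

**Proof** For $R(s)>0$, let $s^+$ be the first time with $R(s^+)\le\theta R(s)$. Apply Lemma 4(a) to $[s,t^*)$, and bound the terms from $s^+$ onwards by Lemma 4(b). This gives
$$\sum_{s\le r<s^+}\lambda_r\,a_r\cdot v^*\ge3\theta R(s)^2.\tag{3}$$

*The bound in terms of $d\sqrt q$.* Let $s_1=\min J$ and $s_{i+1}=s_i^+$, continuing while $s_i\in J$. By (3), some mistake $r_i\in[s_i,s_{i+1})$ satisfies
$$R(s_{i+1})<3\theta R(s_i)\le a_{r_i}\cdot v^*\le R(s_i).$$
Apart from possibly the last, these times give a strictly decreasing subsequence of $(a_r\cdot v^*)_{r\in J}$.

We bound its length by the usual first moment argument, uniformly in $v^*$. Condition on the multiset of the $q=|J|$ examples, whose order is then uniformly random. Linear functionals induce at most $q^{2d}$ weak orderings of them, because $h$ hyperplanes in $\mathbb R^d$ produce at most $(2h+1)^d$ sign patterns. For each ordering, a strictly decreasing subsequence of length $l\ge4\sqrt q$ exists with probability at most
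$$\binom ql\frac1{l!}\le\left(\frac{e^2q}{l^2}\right)^l\le2^{-l}.$$
Take $l=\lceil4\sqrt q\rceil+d\Lambda$. The failure probability, summed over all $J$, is at most $T^{2+2d}2^{-d\Lambda}\le\delta/4$.

*The bound in terms of $N$.* We may assume $N\le T$, since single times are epochs. For a cell $C$, let $e_C(v)=D\{a\in C:a\cdot v<0\}$, and put $\eta=\theta^2/\Lambda$. Call a mistake $r$ with $a_r\in C$ *shallow* if
$$D\{a\in C:a_r\cdot v_r\le a\cdot v_r<0\}\le\eta\,e_C(v_r),$$
and *deep* otherwise. We first show that shallow mistakes seldom account for much of the path. Define
$$W(s,t)=\sum_{\substack{s\le r<t\\ r\text{ shallow}}}\frac{\lambda_r}{L(s,r)+\lambda_r}.$$

Given the past, shallow points form at most an $\eta$ fraction of the misclassified mass in each cell, and they give the smallest values of $\lambda_r$. The summand is nondecreasing in $\lambda_r$. So the conditional expectation of $W(s,T+1)$ is at most $\eta$ times that of the same sum over all mistakes. No mistake precedes the first $s$-record, and by (2), a record together with the steps before the next record contributes at most $1/(4\theta)$. Hence
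$$\mathbb E\big[W(s,T+1)\mid\text{the past at time }s\big]\le\eta\Lambda/(4\theta)=\theta/4.$$

Let $\sigma(s)$ be the first $t\le T+1$ with $W(s,t)\ge\theta$, or $\infty$ if there is none. This is a stopping time, and by Markov's inequality it is finite with conditional probability at most $1/2$. Except with probability $T2^{-\Lambda}$, no $s$ therefore has a finite $\Lambda$th iterate under $\sigma$. Except with probability $TN2^{-\Lambda}$, every mistake $r\le T$ falls in a cell with $e_C(v_r)>2^{-\Lambda}$. These two probabilities total less than $\delta/4$. Assume that neither exception occurs.

Now partition $J$ into epochs using $s_1=\min J$ and $s_{i+1}=\min\{\sigma(s_i),s_i^+\}$. Among any $\Lambda$ consecutive indices, one has $\sigma(s_i)>s_i^+$. Fix such an index, and write $s=s_i$ and $R=R(s)$.

Since $W(s,s^+)<\theta$, the shallow mistakes in $[s,s^+)$ have total length at most $\theta R$. They contribute at most $\theta R^2$ to (3). Some deep mistake $r\in[s,s^+)$ must then have $a_r\cdot v^*\ge2\theta R$. Charge the index to the cell $C$ containing $a_r$.

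Let $s^+\le t\le t^*$, and let $a\in C$ be misclassified by $v_t$. Then $a\cdot v^*<R(t)\le\theta R$. Since $C$ has diameter at most $\theta$,
$$(a-a_r)\cdot v_r\le(a-a_r)\cdot v^*+\theta R<0 .$$
As $r$ is deep, it follows that $e_C(v_t)\le(1-\eta)e_C(v_r)$.

Thus $e_C$ falls by a factor $1-\eta$ between successive mistakes charged to $C$, and exceeds $2^{-\Lambda}$ at each of them. Each cell is charged at most $1+\Lambda/\eta$ times. There are at most $\Lambda(1+N(1+\Lambda/\eta))$ epochs. ■

The rest of the argument is deterministic.

**Lemma 10** *On the events of Lemmas 8 and 9, every interval $I\subseteq[1,T]$ can be partitioned into at most $(\Lambda/\gamma)^{O(1)}Z(|I|)$ intervals with the following property. Each piece is a single time, or contains no mistake, or admits a convex combination $w$ of the examples misclassified in $I$ such that*
$$a_r\cdot w\le\gamma^2/4\quad\text{for every mistake }r\text{ in the piece.}$$

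**Proof** To *isolate* a time is to make it a piece by itself. Isolate $t_0=\min I$, and divide the rest into at most $\Lambda$ nonempty intervals
$$I_1=I\cap[t_0+q,\,t_0+2q),\qquad q=1,2,4,\dots.$$
Fix one. Put $t_1=t_0+q$ and $J=[t_0,t_1)$, so that $|I_1|\le|J|=q$.

Isolate the at most $\Lambda^2$ times in $I_1$ that are $t_1$-records. On each remaining interval, (2) holds for $L(t_1,\cdot)$ with some constant $\mu$. If $\mu=0$, the interval contains no mistake. Otherwise, isolate the steps at which $L(t_1,\cdot)$ reaches or passes a new multiple of $\theta\mu$. There are at most $1/(4\theta^2)$ of these. Each remaining interval $I_2$ has total step length at most $\theta\mu$.

Fix $I_2$ and take $t^*=\min I_2$. On $J$ we have $R\ge L(t_1,t^*)\ge\mu$, so $J$ splits into at most $Z(q)$ epochs. In an epoch with initial value $R_0$, group the times according to $\lceil R(r)/(\theta^2R_0)\rceil$. This divides $J$ into $Z'\le\lceil\theta^{-2}\rceil Z(q)$ intervals $[s,s+q']$, each satisfying $L(s,s+q')\le\theta R(s)$.

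If $q<2Z'$, isolate every time in $I_2$. Otherwise one of these intervals has $q'\ge q/(2Z')$. For that interval, Lemma 4(c) gives $\mu(s,s+q')\le\theta R(s)$. Cover $I_2$ by at most $2Z'$ windows of length $q'$. By Lemma 8, at most $2Z'\Lambda$ times $r\in I_2$ have $a_r\cdot v_s<-\theta R(s)$. Isolate them.

Every other mistake $r\in I_2$ satisfies
$$a_r\cdot v_s\ge-\theta R(s),\qquad a_r\cdot v^*\le a_r\cdot v_r+\theta\mu\le\theta R(s).$$
The vector $w=(v^*-v_s)/R(s)$ is a convex combination of the examples misclassified in $[s,t^*)\subseteq I$, and $a_r\cdot w\le2\theta=\gamma^2/4$. Multiplying the numbers of pieces from the successive stages gives the stated count. ■

**Proof** [of Theorem 2] Apply Lemma 10 to $[1,T]$, then to each resulting piece, and so on for $\kappa$ rounds. We claim that every final piece containing a mistake is a single time.

If not, that piece and its ancestors supply vectors $w_1,\dots,w_\kappa$. Let $w_{\kappa+1}$ be an example misclassified in it. For $i<j$, the vector $w_j$ is a convex combination of examples misclassified in the piece from round $i$. Hence
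$$\|w_i\|\le1,\qquad u\cdot w_i\ge\gamma,\qquad w_i\cdot w_j\le\gamma^2/4\quad(i\ne j).$$

Two standard arguments limit the size $l=\kappa+1$ of such a family. First,
$$l^2\gamma^2\le\Big\|\sum_iw_i\Big\|^2\le l+l^2\gamma^2/4,$$
so $l\le2/\gamma^2$. Second, the vectors $w_i-\frac\gamma2u$ have negative inner products with one another and positive inner products with $u$. Such vectors are linearly independent. Indeed, in a linear relation the positive and negative parts would equal a common vector $x$ with $\|x\|^2\le0$, and taking inner products with $u$ then makes all coefficients zero. So $l\le d$. Together these give $l\le\kappa$, a contradiction.

The number of mistakes is therefore at most the number of final pieces. For some $B=(\Lambda/\gamma)^{O(1)}$, this is at most $(BN)^\kappa$, which is the first bound.

For the second, let $T_i=T^{2^{-i}}$. In round $i$, make additional equally spaced cuts so that all pieces have length at most $T_i$. This preserves the property in Lemma 10. An interval of length at most $T_{i-1}=T_i^2$ then yields at most $(Bd+2)T_i$ pieces. The product over all rounds is $(Bd+2)^\kappa T^{1-2^{-\kappa}}$. ■

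## 6. Cycling Through a Fixed Sample

When every point is revisited in each pass, Lemma 4 alone controls the algorithm.

**Proof** [of Theorem 3] Let $q=\lceil(2/\gamma^2)\ln(2/\gamma^2)\rceil$. Let $t^*$ be the time just after pass $mq+1$, and put $R(s)=L(s,t^*)$. If a pass starts at $s<t^*$, Lemma 4(c) gives
$$L(s,s+m)\ge\mu(s,s+m)=\mu(s,t^*)\ge\tfrac{\gamma^2}{2}R(s).$$
Each pass thus multiplies $R$ by at most $1-\gamma^2/2$, and $q$ passes multiply it by less than $\gamma^2/2$.

If $R(s)>0$, parts (a) and (b) of Lemma 4 give a sample point $a$ with
$$\tfrac{\gamma^2}{2}R(s)\le a\cdot v_{t^*}\le R(s).$$
Suppose that pass $mq+1$ contains a mistake. The starts of passes $1,q+1,\dots,mq+1$ then give $m+1$ disjoint intervals of this form, each occupied by a sample point. This is impossible. So that pass makes no update, and neither does any later one. ■

By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), a sample of size $m=O((d\log\frac2\varepsilon+\log\frac1\delta)/\varepsilon)$ meets every open half-space of mass greater than $\varepsilon$, with probability $1-\delta$. Cycling through it therefore gives error at most $\varepsilon$ in time polynomial in $d$, $1/\gamma$, $1/\varepsilon$ and $\log\frac1\delta$.

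## 7. Discussion and Conclusions

The modified Perceptron has a distribution-free convergence theorem, but its worst-case rate is exponentially slower than that of the rule it replaces. The angle to the target, which governs the uniform case, decreases with every update even while the error stays above a constant. Table 1 compares the two rules.

| Data with margin $\gamma$ | Standard Perceptron | Modified Perceptron |
|---|---|---|
| Arbitrary order | $1/\gamma^2$ | $T$ |
| Independent, upper bound | $1/\gamma^2$ | $(2/\gamma)^{O(d^2)}\log^{O(d)}T$ |
| Distribution of Theorem 1, $\gamma\le c/d^2$ | at most $1/\gamma^2$ | at least $(1/\gamma)^{\Omega(d)}$ |
| Cycling through $m$ points | $1/\gamma^2$ | $O(m^2\gamma^{-2}\log\frac2\gamma)$ |

Table 1: Mistake bounds at constant confidence. The last two rows count all mistakes ever made.

Three questions remain open.

1. For unrestricted distributions, is the exponent of $1/\gamma$ in the sample complexity of order $d$, of order $d^2$, or in between?
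2. Some dependence on $\log T$ is necessary (Appendix A). Must its power grow with $d$?
3. Theorem 3 stores a sample, and our results concern the unfiltered update. Can a rule that ignores mistakes of unusually large margin give polynomial sample complexity while storing only a few vectors?

## Appendix A. The Assumptions of Theorem 2

Each of the following examples has margin at least $1/\sqrt{10}$.

*Order, and dependence on $T$.* In $\mathbb R^2$, start at $(1,0)$ and let $b_i=(-\sin\phi_i,\cos\phi_i)$, where $\phi_i=3^{i-K}/10$ for $1\le i\le K$. The target is $(1,1)/\sqrt2$. A hypothesis at angle $\phi\in[0,\phi_i)$ misclassifies $b_i$ and moves to angle $2\phi_i-\phi\in(\phi_i,2\phi_i]$. So $b_i$ is a mistake exactly when $i$ exceeds all earlier indices. In increasing order, every example is a mistake. If instead $(1,0)$ has probability $1/2$ and the $b_i$ share the rest equally, then for large $K$ the expected number of mistakes is $\Omega(\log T)$.

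*Dimension.* Let $e,g,f_1,\dots,f_{d-2}$ be orthonormal, with target $(e+g)/\sqrt2$. Give probability $1/2$ to $(2e-g)/\sqrt5$, and share the rest equally among $b_i=(g+\sqrt3f_i)/2$. Suppose the first of these points is drawn first. Each $b_i$ is then misclassified until its first appearance, which halves the negative number $v\cdot g$. There are no other updates. Hence $\operatorname{err}(v_t)\ge1/4$ for $t\le d/2$, and no dimension-free bound is possible.

*The factor two.* Without it, the familiar zigzag of alternating projections can continue forever. Take the uniform distribution on $(0,-1,2)/\sqrt5$ and $b^\pm=(\pm2,1,0)/\sqrt5$, with target $(0,1,1)/\sqrt2$, and start at the first point. That point stays correctly classified, because updates on $b^\pm$ fix the third coordinate and do not increase the norm of the first two. Initially both $b^\pm$ are misclassified. An update on either sets its inner product with $v$ to zero and strictly lowers that of the other. The error is therefore always at least $1/3$.
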